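# A Short Proof of the Dynamic Programming Characterization for Incentive Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns discounted optimal control in continuous time when the continuation payoff must stay above an outside option. We give a short, self-contained proof of the characterization of the value function due to Barucci, Gozzi and Święch. As in their work, the dynamics are Lipschitz and the running payoff is uniformly continuous in the state, both uniformly in the control, and total payoffs are locally bounded. Controls may be unbounded. The value function satisfies the dynamic programming principle. It is a viscosity solution of the Hamilton-Jacobi-Bellman equation if the Hamiltonian is upper semicontinuous wherever it is finite. If the inward and the full Hamiltonian agree in the interior of the feasible region, it lies below every lower semicontinuous supersolution that is bounded below and dominates it on the boundary. An equicontinuity hypothesis of the original theorem is not needed. For an outside option depending only on the state, we also recover the equivalence with a state constraints problem.

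**Key words:** Incentive Constraints, Dynamic Programming, Viscosity Solutions, Minimal Supersolution.

**Classifications:** (JEL) C61; (AMS) 49L20, 49L25.

## 1 Introduction

We consider a planner who maximizes a discounted payoff subject to an *incentive compatibility constraint*: at almost every date, the rest of the plan must be worth at least a given function of the current state and control. Whether a plan is admissible today thus depends on its whole future. The region $E$ of states that admit a plan is endogenous, and no regularity of $E$ or of the value function $V$ is known in advance.

Dynamic programming for such problems is developed in discrete time in [Rustichini, 1998] and [Gozzi et al., 2018]. The continuous time theory is due to [Barucci et al., 1998], hereafter BGS. Their main result has three parts:

- $V$ satisfies the dynamic programming principle (their Theorem 3.3);
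- $V$ solves the Hamilton-Jacobi-Bellman equation in the viscosity sense (their Theorem 4.2);
- $V$ is minimal among supersolutions satisfying a boundary inequality (their Proposition 4.4).

We prove all three under their hypotheses, omitting the equicontinuity of almost optimal trajectories (their Assumption 2.4(iv)). We also prove their equivalence theorem for constraints depending only on the state (their Theorem 5.1). We use only calculus for absolutely continuous functions and basic facts about ordinary differential equations.

The hard part is minimality. It requires integrating the inequality for a discontinuous supersolution $u$ along a trajectory with a measurable, possibly unbounded control. BGS, extending [Święch, 1996], derive an approximate equation for the inf-convolution of $u$. They transfer it to the whole superdifferential, using the structure of semiconcave functions and the convexity of the Hamiltonian. They then prove a nonsmooth chain rule and remove the errors by dominated convergence.

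We know of no other proof for the incentive constrained problem, but in ordinary control theory this step has several other treatments. One can prove it for constant controls and then approximate a general control by piecewise constant ones [Bardi and Capuzzo-Dolcetta, 1997, Ch. III]; see also the trajectory constructions in [Sussmann, 2003]. One can use comparison theorems for auxiliary obstacle problems [Soravia, 1999]. One can also apply an invariance theorem to an epigraph [Clarke et al., 1998, Ch. 4].

Our proof differentiates a single function of time,
$$m(t)=\min_y\{u(y)+k(t)|x(t)-y|^2\},$$
where the weight $k$ decays just fast enough to cancel the error coming from the dynamics. The computation is the same for a measurable control as for a constant one. No approximation of controls, semiconcavity, comparison theorem or invariance theorem is involved. A second saving is that one stopping lemma both completes the proof of minimality and gives the subsolution property.

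The devices themselves are classical. Differentiating the distance from a trajectory to a closed set is the method of [Bony, 1969] and [Redheffer, 1972] for flow invariance, and our computation is modelled on it. The function $m$ is the inf-convolution used by BGS, evaluated along the trajectory and given an exponential weight of the kind familiar from Gronwall estimates. It is differentiated by the envelope argument, as in [Milgrom and Segal, 2002]. The subsolution proof combines the perturbed test function of Perron's method [Ishii, 1987] with exit from a small ball, as is customary in stochastic control [Bouchard and Touzi, 2011]. The supersolution proof is the usual one. Sections 3 and 5 condense the tail replacement idea of BGS.

Section 2 fixes the setting. Section 3 proves the dynamic programming principle, and Section 4 the viscosity and minimality statements. Section 5 treats constraints that depend only on the state. Section 6 gives two examples that delimit the results.

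## 2 The Problem

Fix $\rho>0$, $A\subset\mathbb R^n$ and $\mathbf C\subset\mathbb R^d$. A control is a measurable, locally integrable function $c:[0,\infty)\to\mathbf C$. Its trajectory $x(t)=x(t;x_0,c)$ is the locally absolutely continuous solution of
$$\dot x(t)=f(x(t),c(t))\quad\text{a.e.},\qquad x(0)=x_0. \tag{1}$$
Given continuous functions $f_0,D:A\times\mathbf C\to\mathbb R$, the payoff is
$$J(x_0;c)=\int_0^\infty e^{-\rho t}f_0(x(t),c(t))\,dt .$$
For $S\subset A$, let $\mathcal C_S(x_0)$ be the set of controls whose trajectory stays in $S$ and whose payoff is defined. The following assumption is in force throughout. It consists of Assumptions 2.1(ii)-(iii) and 2.2 of BGS.

**Assumption 2.1** *For all $x,y\in A$ and $a\in\mathbf C$:*

*(i) $f$ is continuous, $|f(x,a)-f(y,a)|\le M|x-y|$ and $|f(x,a)|\le M(1+|x|+|a|)$, for a constant $M>0$.*

*(ii) $|f_0(x,a)-f_0(y,a)|\le\omega(|x-y|)$, where $\omega:[0,\infty)\to[0,\infty]$ is nondecreasing and $\omega(0+)=0$.*

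*(iii) $|J(x;c)|\le N(|x|)$ for all $c\in\mathcal C_A(x)$, where $N$ is finite and nondecreasing.*

For $c\in\mathcal C_A(x_0)$ write $c_t=c(t+\cdot)$, and let $w_c(t)=J(x(t);c_t)$ be the continuation payoff. It is continuous, $w_c(0)=J(x_0;c)$, and
$$w_c(t)=\int_t^Te^{-\rho(s-t)}f_0(x(s),c(s))\,ds+e^{-\rho(T-t)}w_c(T),\qquad 0\le t\le T. \tag{2}$$
The set $\mathcal C(x_0)$ of admissible controls consists of those $c\in\mathcal C_A(x_0)$ that satisfy
$$w_c(t)\ge D(x(t),c(t)) \tag{3}$$
for almost every $t\ge0$. The feasible region and the value function are
$$E=\{x_0\in A:\mathcal C(x_0)\ne\emptyset\},\qquad V(x_0)=\sup_{c\in\mathcal C(x_0)}J(x_0;c).$$
By (iii), $V$ is locally bounded on $E$.

For a function $u$ of the state, put
$$J_T^u(x_0;c)=\int_0^Te^{-\rho t}f_0(x(t),c(t))\,dt+e^{-\rho T}u(x(T)).$$
We denote by $c\oplus_Tb$ the control equal to $c(t)$ for $t<T$ and to $b(t-T)$ for $t\ge T$. The closed ball with center $z$ and radius $r$ is $B(z,r)$.

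## 3 The Dynamic Programming Principle

The principle holds because improving the tail of a plan can only relax the earlier constraints.

**Lemma 3.1** *Let $T\ge0$ and let $c\in\mathcal C_A(x_0)$ satisfy (3) a.e. on $[0,T)$. If $b\in\mathcal C(x(T))$ and $J(x(T);b)\ge w_c(T)$, then $c\oplus_Tb\in\mathcal C(x_0)$ and $J(x_0;c\oplus_Tb)\ge J(x_0;c)$.*

**Proof.** From time $T$ on, the constraints for $c\oplus_Tb$ are those for $b$. Before $T$ the state and the control are unchanged, while (2) gives
$$w_{c\oplus_Tb}(t)-w_c(t)=e^{-\rho(T-t)}\big[J(x(T);b)-w_c(T)\big]\ge0,\qquad 0\le t\le T.$$
Both claims follow. ∎

**Theorem 3.2** *Let $x_0\in E$ and $T\ge0$. For every $c\in\mathcal C(x_0)$ we have $x(T)\in E$ and*
$$J(x_0;c)\le J_T^V(x_0;c)\le V(x_0). \tag{4}$$
*Consequently $V(x_0)=\sup_{c\in\mathcal C(x_0)}J_T^V(x_0;c)$.*

**Proof.** The constraints for $c_T$ are those for $c$ on $[T,\infty)$, so $c_T\in\mathcal C(x(T))$. Hence $x(T)\in E$ and $w_c(T)\le V(x(T))$. With (2), this gives the first inequality.

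The supremum defining $V(x(T))$ may be restricted to those $b\in\mathcal C(x(T))$ that pay at least as much as $c_T$. For each of them, Lemma 3.1 gives
$$\int_0^Te^{-\rho t}f_0(x(t),c(t))\,dt+e^{-\rho T}J(x(T);b)=J(x_0;c\oplus_Tb)\le V(x_0).$$
The supremum over $b$ gives the second inequality. The last claim follows by taking the supremum over $c$ in (4). ∎

## 4 The Hamilton-Jacobi Equation

We use the same notion of solution as BGS, which comes from [Ishii and Koike, 1996]. For $x\in E$, say that $a\in\mathbf C$ belongs to $\mathcal A(x)$ if, for some $r>0$, every $y\in E\cap B(x,r)$ has a control in $\mathcal C(y)$ that equals $a$ on $[0,r]$. With $\sup\emptyset=-\infty$, set
$$h(x,p,a)=\langle f(x,a),p\rangle+f_0(x,a),$$
$$H(x,p)=\sup_{a\in\mathbf C}h(x,p,a),\qquad H_{\rm in}(x,p)=\sup_{a\in\mathcal A(x)}h(x,p,a).$$
A test function is a $C^1$ function on an open set containing $E$. Local extrema and the upper and lower semicontinuous envelopes $U^*,U_*$ are taken relative to $E$.

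**Definition 4.1** *Let $U:E\to\mathbb R$ be locally bounded, and consider the equation*
$$\rho U-H(x,\nabla U)=0\quad\text{in }E. \tag{5}$$
*We call $U$ a subsolution if $\rho U^*(z)\le H(z,\nabla\varphi(z))$ for every test function $\varphi$ and every local maximum point $z$ of $U^*-\varphi$. We call it a supersolution if $\rho U_*(z)\ge H_{\rm in}(z,\nabla\varphi(z))$ for every test function $\varphi$ and every local minimum point $z$ of $U_*-\varphi$. A viscosity solution has both properties.*

For a test function $\varphi$ and an admissible control, the chain rule gives
$$J_T^\varphi(x_0;c)-\varphi(x_0)=\int_0^Te^{-\rho t}\big[h(x(t),\nabla\varphi(x(t)),c(t))-\rho\varphi(x(t))\big]\,dt. \tag{6}$$
The next lemma will be used twice.

**Lemma 4.2** *Let $O$ be relatively open in $E$. Let $u:E\to\mathbb R$ be lower semicontinuous and bounded below on $O$, with $u\ge V$ on $(E\cap\overline O)\setminus O$. Suppose that*
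$$J_T^u(x_0;c)\le u(x_0)\quad\text{whenever } c\in\mathcal C(x_0)\text{ and }x([0,T])\subset O. \tag{7}$$
*Then $u\ge V$ on $O$.*

**Proof.** Let $x_0\in O$ and $c\in\mathcal C(x_0)$. We must show that $J(x_0;c)\le u(x_0)$. If the trajectory never leaves $O$, let $T\to\infty$ in (7) and use the lower bound on $u$.

Otherwise, since the trajectory stays in $E$, there is a first time $\tau>0$ with $x(\tau)\notin O$, and $x(\tau)\in(E\cap\overline O)\setminus O$. Using in turn (4), the boundary inequality, lower semicontinuity and (7), we get
$$J(x_0;c)\le J_\tau^V(x_0;c)\le J_\tau^u(x_0;c)\le\liminf_{T\uparrow\tau}J_T^u(x_0;c)\le u(x_0).\qquad∎$$

**Theorem 4.3** *The function $V$ is a supersolution of (5). If $H$ is upper semicontinuous at every point where it is finite, then $V$ is a viscosity solution of (5).*

**Proof.** *Supersolution.* Let $V_*-\varphi$ have a local minimum at $z$, normalized to be $0$, so that $V\ge\varphi$ near $z$ in $E$. Let $a\in\mathcal A(z)$, with $r$ as in the definition of $\mathcal A(z)$. Choose $z_j\to z$ in $E\cap B(z,r)$ with $V(z_j)\to\varphi(z)$.

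From $z$ and from each $z_j$, the constant control $a$ agrees on $[0,r]$ with an admissible control. By Gronwall's inequality, $x(\cdot;z_j,a)\to x(\cdot;z,a)$ uniformly on $[0,r]$. So for each small $T>0$ and all large $j$, (4) gives
$$V(z_j)\ge J_T^V(z_j;a)\ge J_T^\varphi(z_j;a).$$
In the limit, $\varphi(z)\ge J_T^\varphi(z;a)$. Dividing (6) by $T$ and letting $T\downarrow0$ yields $h(z,\nabla\varphi(z),a)\le\rho\varphi(z)$. Now take the supremum over $a\in\mathcal A(z)$.

*Subsolution.* Let $V^*-\varphi$ have a local maximum at $z$, normalized to be $0$. Suppose that $H(z,\nabla\varphi(z))<\rho\varphi(z)$. Then $H$ is finite, hence upper semicontinuous, at $(z,\nabla\varphi(z))$. Put
$$u(y)=\varphi(y)+|y-z|^2-r^2 .$$
As $r\downarrow0$, the pair $(u,\nabla u)$ approaches $(\varphi(z),\nabla\varphi(z))$ uniformly on $B(z,r)$. So for small $r>0$, on $E\cap B(z,r)$ the function $u$ is bounded, $H(\cdot,\nabla u)\le\rho u$, and $V\le\varphi$.

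Let $O=\{y\in E:|y-z|<r\}$. By (6), $u$ satisfies (7). At points of $E$ with $|y-z|=r$ we have $u=\varphi\ge V$. Lemma 4.2 gives $V\le u$ on $O$. Hence $V^*(z)\le u(z)=V^*(z)-r^2$, a contradiction. ∎

We turn to minimality.

**Proposition 4.4** *Assume that $H(x,\cdot)=H_{\rm in}(x,\cdot)$ for $x\in\operatorname{int}E$. Let $u$ be a locally bounded, lower semicontinuous supersolution of (5) that is bounded below. If $u\ge V$ on $E\setminus\operatorname{int}E$, then $u\ge V$ on all of $E$.*

**Proof.** By Lemma 4.2, it suffices to prove (7) for $O=\operatorname{int}E$. Fix $c\in\mathcal C(x_0)$ and $T>0$ with $x([0,T])\subset O$. Choose $r>0$ so that the compact set $K=\{y:\operatorname{dist}(y,x([0,T]))\le r\}$ lies in $O$, and choose $L>\sup_Ku-\inf_Ku$. For $0<\varepsilon<r$ with $\omega(\varepsilon)<\infty$, and for $t\in[0,T]$, define
$$k(t)=\frac{L}{\varepsilon^2}\,e^{2M(T-t)},\qquad m(t)=\min_{y\in K}\big\{u(y)+k(t)|x(t)-y|^2\big\}.$$
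The minimum is attained because $u$ is lower semicontinuous. Comparison with the point $x(t)$ shows that every minimizer $y$ satisfies
$$u(y)\le m(t)\le u(x(t)),\qquad |x(t)-y|<\varepsilon. \tag{8}$$
The map $(t,x)\mapsto k(t)|x-y|^2$ is Lipschitz on $[0,T]\times K$, uniformly in $y\in K$. Hence $|m(t)-m(s)|\le C_\varepsilon(|t-s|+|x(t)-x(s)|)$, and $m$ is absolutely continuous.

Fix $t\in(0,T)$ at which $m$ is differentiable and (1) holds. Let $y$ be any minimizer at time $t$, and put $a=c(t)$ and $p=2k(t)(x(t)-y)$. By (8), $y$ is interior to $K$. The supersolution property at $y$, with the test function $-k(t)|x(t)-\cdot\,|^2$, therefore gives
$$h(y,p,a)\le H(y,p)=H_{\rm in}(y,p)\le\rho u(y)\le\rho m(t). \tag{9}$$
The function $s\mapsto u(y)+k(s)|x(s)-y|^2$ lies above $m$ and touches it at $s=t$, so the two have the same derivative there. Thus
$$\begin{aligned}
m'(t)&=\langle f(x(t),a),p\rangle-2Mk(t)|x(t)-y|^2\\
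&\le\langle f(y,a),p\rangle\\
&\le\rho m(t)-f_0(x(t),a)+\omega(\varepsilon).
\end{aligned}$$
The first inequality follows from Assumption 2.1(i), since $M|x(t)-y|\,|p|=2Mk(t)|x(t)-y|^2$. The second follows from (9), (8) and Assumption 2.1(ii).

The resulting bound on $m'(t)$ holds for almost every $t$ and does not involve $y$. Multiply it by $e^{-\rho t}$, integrate over $[0,T]$, and use (8) at both endpoints:
$$\int_0^Te^{-\rho t}f_0(x(t),c(t))\,dt+e^{-\rho T}\inf_{B(x(T),\varepsilon)}u\ \le\ u(x_0)+\frac{\omega(\varepsilon)}{\rho}.$$
As $\varepsilon\downarrow0$, the infimum tends to $u(x(T))$ by lower semicontinuity. This proves (7). ∎

**Remark 4.5** BGS use their Assumption 2.4(iv) to keep almost optimal trajectories near the test point for a short time. In the proof of Theorem 4.3 a trajectory may leave the ball arbitrarily fast, because (4) holds for each control separately and can be applied at its exit time. Their condition $\mathcal A(x)\neq\emptyset$ is also unnecessary, simply because the supersolution inequality is vacuous where it fails. ∎

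## 5 State Incentive Compatibility Constraints

Suppose now that $D=D(x)$. Both sides of (3) are then continuous in $t$, so an admissible control satisfies (3) at every time. In particular,
$$J(y;b)\ge D(y)\qquad\text{for all }y\in E,\ b\in\mathcal C(y). \tag{10}$$

For $x_0\in E$, the state constraints problem in $E$ has value
$$V_{SC}(x_0)=\sup_{c\in\mathcal C_E(x_0)}J(x_0;c).$$
In the exit time problem, one chooses a control $c$ and a time $\tau$ with $x([0,\tau])\subset E$ and $x(\tau)\in\partial E$, and receives $J_\tau^D(x_0;c)$, provided this is defined. As in the proof of BGS, one may also use a control in $\mathcal C_E(x_0)$ forever and receive $J(x_0;c)$. Let $V_{ET}(x_0)$ be the supremum of these payoffs.

**Theorem 5.1** *If $D$ depends only on the state, then $V=V_{SC}=V_{ET}$ on $E$.*

**Proof.** Admissible trajectories stay in $E$ by Theorem 3.2, so $V\le V_{SC}\le V_{ET}$.

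Given an exit pair $(c,\tau)$, take any $b\in\mathcal C(x(\tau))$. Then $c\oplus_\tau b\in\mathcal C_E(x_0)$, and by (10) it pays at least $J_\tau^D(x_0;c)$. Hence $V_{ET}\le V_{SC}$.

Finally, let $c\in\mathcal C_E(x_0)$. If $w_c(t)>D(x(t))$ for all $t$, then $c$ is admissible. Otherwise let $T\ge0$ be the first time at which $w_c(T)\le D(x(T))$, and take any $b\in\mathcal C(x(T))$. By (10) and Lemma 3.1, $c\oplus_Tb$ is admissible and pays at least as much as $c$. In both cases $J(x_0;c)\le V(x_0)$, so $V_{SC}\le V$. ∎

**Remark 5.2** BGS state $V\le V_{ET}$ in general, with equality for closed $E$. Closedness matters only if exit at points of $\partial E\setminus E$ is also allowed. Allowing this cannot decrease $V_{ET}$ and changes nothing when $E$ is closed. Their statement therefore follows under that convention too. ∎

## 6 Examples

### 6.1 The hypothesis on the Hamiltonian

The semicontinuity of $H$ cannot be dropped from Theorem 4.3. Take
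$$A=\mathbf C=\mathbb R,\qquad f(x,a)=a,\qquad f_0(x,a)=\sin x,\qquad D\equiv-1/\rho.$$
Assumption 2.1 holds and every control is admissible. The point $\pi/2$ can be reached arbitrarily fast, so $V\equiv1/\rho$. Here $H(x,0)=\sin x$, while $H(x,p)=+\infty$ for $p\ne0$. With a constant test function, the subsolution inequality reads $1\le\sin x$, which fails at $x=0$.

### 6.2 Optimal controls need not exist

None of the proofs above uses an optimal control, and there may be none. Take
$$A=\mathbf C=[-1,1],\qquad f(x,a)=a,\qquad f_0(x,a)=a^2-1-x^2,\qquad D\equiv-2/\rho.$$
This is the classical chattering example, and (3) holds automatically. Since $f_0\le0$, rapid switching between $a=\pm1$ shows that $V(0)=0$. A control attaining this value would need both $x\equiv0$ and $|\dot x|=1$ a.e., which is impossible.

These bounded data satisfy the hypotheses printed in the separate existence result of the BGS report (their Theorem 5.11). That result therefore needs a further hypothesis, such as the convexity condition used in the compactness argument on which it relies. We do not treat existence here.

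## 7 Conclusions

Under Assumption 2.1, and the conditions on the Hamiltonians stated in Section 4, the characterization of the value function rests on three elementary steps. Replacing a tail by a better one gives (4), and with it the dynamic programming principle and the supersolution property. Stopping at the first exit time gives Lemma 4.2, and with it the subsolution property. Differentiating one penalized minimum shows that the same lemma applies to lower semicontinuous supersolutions, which gives minimality.

## References

[Bardi and Capuzzo-Dolcetta, 1997] Bardi, M. and Capuzzo-Dolcetta, I. (1997). *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations.* Birkhäuser, Boston.

[Barucci et al., 1998] Barucci, E., Gozzi, F. and Święch, A. (1998). Incentive compatibility constraints and dynamic programming in continuous time. Report n. 129, Università di Pisa. Journal version: *Journal of Mathematical Economics*, 34 (2000). Statement numbers refer to the report.

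[Bony, 1969] Bony, J.-M. (1969). Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier*, 19:277–304.

[Bouchard and Touzi, 2011] Bouchard, B. and Touzi, N. (2011). Weak dynamic programming principle for viscosity solutions. *SIAM J. Control Optim.*, 49:948–962.

[Clarke et al., 1998] Clarke, F.H., Ledyaev, Yu.S., Stern, R.J. and Wolenski, P.R. (1998). *Nonsmooth Analysis and Control Theory.* Springer, New York.

[Gozzi et al., 2018] Gozzi, F., Monte, R. and Tessitore, M.E. (2018). On the dynamic programming approach to incentive constraint problems. In *Control Systems and Mathematical Methods in Economics.* Springer.

[Ishii, 1987] Ishii, H. (1987). Perron's method for Hamilton-Jacobi equations. *Duke Math. J.*, 55:369–384.

[Ishii and Koike, 1996] Ishii, H. and Koike, S. (1996). A new formulation of state constraint problems for first-order PDEs. *SIAM J. Control Optim.*, 34:554–571.

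[Milgrom and Segal, 2002] Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica*, 70:583–601.

[Redheffer, 1972] Redheffer, R.M. (1972). The theorems of Bony and Brezis on flow-invariant sets. *Amer. Math. Monthly*, 79:740–747.

[Rustichini, 1998] Rustichini, A. (1998). Dynamic programming solution of incentive constrained problems. *Journal of Economic Theory*, 78:329–354.

[Soravia, 1999] Soravia, P. (1999). Optimality principles and representation formulas for viscosity solutions of Hamilton-Jacobi equations. I. *Adv. Differential Equations*, 4:275–296.

[Sussmann, 2003] Sussmann, H.J. (2003). Uniqueness results for the value function via direct trajectory-construction methods. *Proc. 42nd IEEE Conference on Decision and Control.*

[Święch, 1996] Święch, A. (1996). Sub- and superoptimality principles of dynamic programming revisited. *Nonlinear Anal.*, 26:1429–1436.
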